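\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Reconstruction of Permutations]{The Sequence Reconstruction of Permutations under the Hamming Metric for Every Radius at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N(n,r)$ be the largest number of permutations common to two Hamming balls of radius $r$ with distinct centers in $S_n$. This number was known for $r\le 7$, and for each larger $r$ when $n$ is sufficiently large. We determine it for all $n\ge r\ge 3$, and so prove a conjecture of Wang, Fu and Konstantinova.

We also treat centers at any prescribed distance $d$. For $n\ge r\ge3$ and $(n,r)\ne(4,3)$, we show that the largest intersection is a non-increasing function of $d$. When $r-d/2$ exceeds an absolute constant and $(d,r)\notin\{(n-1,n-2),(n,n-2)\}$, we show that it is attained by an explicit cycle type, or by one of two such types if $d\equiv2\pmod 4$. The proofs use rook polynomials and need no machine computation.
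\end{abstract}
\maketitle

\section{Introduction and Results}

In Levenshtein's sequence reconstruction problem \cite{L}, a codeword has to be identified from several distinct copies, each containing at most $r$ errors. For permutations of $n$ letters under the Hamming metric, let $I(n,d,r)$ and $N(n,d,r)$ be the largest size of the intersection of two balls of radius $r$ whose centers are at distance exactly $d$ and at least $d$, respectively. Then $N(n,d,r)+1$ is the least number of copies that suffices for every code of minimum distance at least $d$. The uncoded case is $N(n,r):=N(n,2,r)$.

Wang, Fu and Konstantinova \cite{WFK} evaluated $I(n,d,r)$ for $d\le4$ and $N(n,r)$ for $r\le 4$. They conjectured that $N(n,r)=I(n,2,r)$ for all $n\ge r\ge5$, and proved this when $n$ is sufficiently large in terms of $r$. Abdollahi et al.\ \cite[Theorem 1.1]{A} settled the cases $r=5,6,7$ with the help of a computer, and checked finitely many $n$ for $8\le r\le 14$. For larger distances, Wang and Konstantinova \cite{WK} found $N(n,2r,r)$ and a lower bound for $N(n,2r-1,r)$. The case $(d,r)=(n,n-1)$ amounts to maximizing the number of ways to add a row to a $2\times n$ Latin rectangle; a solution is given by McKay and Wanless \cite{MW}.

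Our first result proves the conjecture in full. Let $D_j$ be the number of derangements of $j$ letters, with $D_0=1$.

\begin{thm}\label{th1}
For all $n\ge r\ge3$,
\[
N(n,r)=I(n,2,r)=\sum_{j=0}^{r-1}\binom nj D_j+\binom{n-2}{r-2}D_r-\binom{n-2}{r-1}D_{r-1}.
\]
If moreover $n\ge5$ and $r<n$, then the maximum is attained only by centers at distance $2$.
\end{thm}

It is a consequence of the following statement about all distances.

\begin{thm}\label{th2}
If $n\ge r\ge3$ and $(n,r)\ne(4,3)$, then
\[
I(n,2,r)\ge I(n,3,r)\ge\dots\ge I(n,n,r).
\]
Hence $N(n,d,r)=I(n,d,r)$ for $2\le d\le n$.
\end{thm}

The size of an intersection depends only on the cycle type of the quotient of the two centers. We write $\omega(2^a3^b)$ for this size when the quotient consists of $a$ cycles of length $2$, $b$ cycles of length $3$ and fixed points. It is evaluated in \eqref{explicit}. Our third result determines $N(n,d,r)$ in a range in which all three parameters may grow.

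\begin{thm}\label{th3}
There is an absolute constant $C$ with the following property. If $3\le d\le n$, $\frac d2+C\le r\le n$ and $(d,r)\notin\{(n-1,n-2),(n,n-2)\}$, then
\[
N(n,d,r)=\begin{cases}
\omega(2^{d/2}) & \text{if } d\equiv0\pmod4,\\
\omega(2^{(d-3)/2}3^1) & \text{if } d \text{ is odd},\\
\max\{\omega(2^{d/2}),\,\omega(2^{d/2-3}3^2)\} & \text{if } d\equiv2\pmod4.
\end{cases}
\]
\end{thm}

We do not compute $C$. Remark \ref{sharp} shows that some lower bound on $r-d/2$ is needed, and that the pair $(n,n-2)$ has to be excluded. Theorems \ref{th1} and \ref{th2} are proved in Section 3, and Theorem \ref{th3} in Section 4.

\section{Preliminaries}

We use the notation of \cite{A}. The identity of $S_n$ is $I_n$, the image of $i$ under $\pi$ is $i^\pi$, and $M(\pi)$ is the set of points moved by $\pi$. The Hamming distance is $d(\sigma,\pi)=|M(\sigma\pi^{-1})|$, and $B_r^n(\pi)$ is the ball of radius $r$ about $\pi$. Fixed points are omitted from cycle types. Put
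\[
\omega(\pi):=|B_r^n(I_n)\cap B_r^n(\pi)|.
\]
The metric is invariant under multiplication on either side. So $\omega(\pi)$ depends only on $n$, $r$ and the cycle type of $\pi$, and $I(n,d,r)=\max\{\omega(\pi):|M(\pi)|=d\}$.

A \emph{board of order $j$} is a bipartite multigraph $Z$ with $j$ vertices on each side. It is \emph{simple} if it has no multiple edges. Its rook polynomial is
\[
\rho_Z(t):=\sum_K(-1)^{|K|}t^{j-|K|},
\]
where $K$ runs over the matchings of $Z$. This polynomial is multiplicative on disjoint unions of boards. We denote by $Z-K$ the board obtained by deleting the vertices covered by $K$.

Let $\Lambda$ be the linear map with $\Lambda(t^j)=j!$, all other variables being treated as constants. By inclusion--exclusion, if $Z$ is simple, then $\Lambda(\rho_Z)$ is the number of perfect matchings of $K_{j,j}$ that avoid $Z$. This is the classical formula of \cite{R,JR,G}. In particular, $\Lambda(\rho_Z)\ge0$ for simple $Z$, and $\Lambda((t-1)^j)=D_j$.

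\begin{lem}\label{insert}
If $Z$ is a simple board of order $j$ and $c\le j+1$, then $\Lambda((t-c)\rho_Z)\ge0$.
\end{lem}
\begin{proof}
Adding isolated vertices $a$ and $b$, one on each side, gives a board with rook polynomial $t\rho_Z$. A perfect matching avoiding $Z$ yields $j+1$ perfect matchings avoiding the new board: add the edge $ab$, or replace one edge $a'b'$ by $a'b$ and $ab'$. The original matching can be recovered from each of them. Hence $\Lambda(t\rho_Z)\ge(j+1)\Lambda(\rho_Z)\ge c\Lambda(\rho_Z)$.
\end{proof}

Suppose that the edges of $Z$ carry weights $w(e)$, and put $w(K)=\prod_{e\in K}w(e)$. Expanding the products on the left gives
\begin{equation}\label{weighted}
\sum_K t^{j-|K|}\prod_{e\in K}(w(e)-1)=\sum_K w(K)\rho_{Z-K}(t).
\end{equation}
We call this the \emph{weighted polynomial} of $Z$. It is also multiplicative. Throughout the paper,
\[
u=x-1,\quad v=y-1,\quad s=t+u+v,\quad q=uv,\quad \varphi=s+q=t-1+xy,
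\]
and $p_0=2$, $p_1=s$, $p_\ell=sp_{\ell-1}-qp_{\ell-2}$. Thus $p_\ell$ is the sum of the $\ell$th powers of the roots of $\xi^2-s\xi+q$, and therefore
\begin{equation}\label{product}
p_ap_b=p_{a+b}+q^bp_{a-b}\qquad(a\ge b\ge0).
\end{equation}
At $x=y=0$ this is the Chebyshev identity behind Touchard's enumeration of discordant permutations (see \cite[Chapter 8]{R}). Rook polynomials are also used to compare cycle types in \cite{MW}.

For $\ell\ge1$, let $\Gamma_\ell$ be the cycle with $2\ell$ edges, colored alternately red and blue, viewed as a board of order $\ell$. In particular, $\Gamma_1$ is a double edge. Red edges have weight $x$ and blue edges have weight $y$.

\begin{lem}\label{cycle}
The weighted polynomial of $\Gamma_\ell$ is $p_\ell$.
\end{lem}
\begin{proof}
List the vertices of one side cyclically, so that the blue edge at each vertex meets the red edge at the next. A matching assigns to each of them one of the states red, blue and uncovered, and the only restriction is that blue is never followed by red. So the left side of \eqref{weighted} is the trace of the $\ell$th power of
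\[
\begin{pmatrix}u&v&t\\0&v&t\\u&v&t\end{pmatrix}.
\]
The characteristic polynomial of this matrix is $\xi(\xi^2-s\xi+q)$.
\end{proof}

For $\pi\in S_n$, let $Z_\pi$ be the simple board of order $n$ with edges $(i,i)$ and $(i,i^\pi)$. For $i\in M(\pi)$ these two edges have weights $x$ and $y$, respectively. For a fixed point $i$ the single edge $(i,i)$ has weight $xy$. If $\pi$ moves $d$ points, in cycles of lengths $\ell_1,\ell_2,\dots$, then the weighted polynomial of $Z_\pi$ is
\[
P_\pi:=\varphi^{n-d}\prod_j p_{\ell_j}.
\]
The number of $\sigma\in S_n$ whose graph meets $Z_\pi$ exactly in $K$ is $\Lambda(\rho_{Z_\pi-K})$. So \eqref{weighted} gives
\begin{equation}\label{gf}
\Lambda(P_\pi)=\sum_{\sigma\in S_n}x^{n-d(\sigma,I_n)}y^{n-d(\sigma,\pi)}.
\end{equation}
Expanding $\varphi^{n-d}$, and writing $[x^ay^b]$ for the coefficient of $x^ay^b$, we obtain
\begin{equation}\label{explicit}
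\omega(\pi)=\sum_{0\le h\le r-d/2}\binom{n-d}{h}\sum_{a,b\ge d-r+h}[x^ay^b]\,\Lambda\Big((t-1)^h\prod_jp_{\ell_j}\Big).
\end{equation}

If $r=n$, then $\omega(\pi)=n!=\sum_j\binom njD_j$ for every $\pi$, and all three theorems hold. From now on we assume that $r<n$, and we put
\[
k:=n-r-1,\qquad \langle F\rangle:=[x^ky^k]\,\Lambda(F).
\]
The next lemma expresses the difference of two intersection sizes as a single coefficient.

\begin{lem}\label{diff}
For $\pi,\pi'\in S_n$ we have $\omega(\pi')-\omega(\pi)=\langle (P_{\pi'}-P_\pi)/q\rangle$.
\end{lem}
\begin{proof}
Both $P_\pi$ and $P_{\pi'}$ are congruent to $s^n$ modulo $q$, so the quotient is a polynomial. Write $X=n-d(\sigma,I_n)$ and $Y=n-d(\sigma,\pi)$. Then $\omega(\pi)$ counts the $\sigma$ with $X>k$ and $Y>k$, so it is the coefficient of $x^ky^k$ in
\[
\sum_\sigma\frac{x^X-1}{x-1}\cdot\frac{y^Y-1}{y-1}=\frac1q\Big(\Lambda(P_\pi)-\sum_\sigma x^X-\sum_\sigma y^Y+n!\Big).
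\]
On the right, only $\Lambda(P_\pi)$ depends on $\pi$.
\end{proof}

\section{Exact values of $N(n,r)$ for $r\ge3$}

In this section we give two operations which lower $|M(\pi)|$ by one and do not decrease $\omega(\pi)$. We then deduce Theorems \ref{th2} and \ref{th1}.

\begin{lem}\label{shrink}
Let $n\ge5$ and $3\le r<n$. Suppose that $\pi'$ is obtained from $\pi\in S_n$ by replacing either
\begin{itemize}
\item[(i)] a cycle of length $\ell\ge3$ by a cycle of length $\ell-1$ and a fixed point, or
\item[(ii)] two cycles of length $2$ by a cycle of length $3$ and a fixed point.
\end{itemize}
Then $\omega(\pi')\ge\omega(\pi)$.
\end{lem}
\begin{proof}
Let $\alpha$ be the restriction of $\pi$ to the points outside the replaced cycles. The recurrence for $p_\ell$ and the identity $p_2^2=p_4+2q^2$ give
\[
\varphi p_{\ell-1}-p_\ell=q(p_{\ell-1}+p_{\ell-2}),\qquad \varphi p_3-p_2^2=q(p_3+p_2-2q).
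\]
By Lemma \ref{diff}, $\omega(\pi')-\omega(\pi)=\langle HP_\alpha\rangle$, where $H=p_{\ell-1}+p_{\ell-2}$ in case (i) and $H=p_3+p_2-2q$ in case (ii). If $\ell\ge4$ in case (i), then $HP_\alpha=P_\beta+P_{\beta'}$ for some $\beta\in S_{n-1}$ and $\beta'\in S_{n-2}$, and the claim follows from \eqref{gf}.

In the two remaining cases, $H$ is respectively
\begin{align}
p_2+p_1&=x^2+y^2+(x+y)(2t-1)+t(t-3),\label{H1}\\
p_3+p_2-2q&=x^3+y^3+(x^2+xy+y^2)(3t-2)\label{H2}\\
&\quad+(x+y)(3t^2-7t+3)+t(t-1)(t-4)+(t-2).\notag
\end{align}
Write $H=\sum H_{ab}(t)x^ay^b$. By \eqref{weighted},
\begin{equation}\label{triples}
\langle HP_\alpha\rangle=\sum_{(a,b,K)}\Lambda\big(H_{ab}\,\rho_{Z_\alpha-K}\big),
\end{equation}
where $K$ runs over the matchings of $Z_\alpha$ with $x^ay^bw(K)=x^ky^k$.

For $(a,b)\ne(0,0)$, the polynomial $H_{ab}$ is a non-negative combination of $1$, $t$, $t-1$, $(t-1)^2$ and $t^2-3t+1$. These are rook polynomials of simple boards, the last one of a path with three edges. Hence the corresponding terms of \eqref{triples} are non-negative.

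Now let $(a,b)=(0,0)$ and $\rho=\rho_{Z_\alpha-K}$. If $K$ is not perfect, then $t\rho$, $t(t-1)\rho$ and $\rho$ belong to simple boards of orders at least $2$, $3$ and $1$. Lemma \ref{insert}, with $c=3,4,2$ respectively, shows that the term is non-negative. If $K$ is perfect, the term is $\Lambda(H_{00})=-1$ in both cases.

It remains to offset each of these terms $-1$. Choose an edge $e$ of the perfect matching $K$ as follows. In the case \eqref{H1}, take $e$ of weight $x$ or $y$. Such an edge exists, since otherwise $k=n-3$ and $r=2$. In the case \eqref{H2}, take any edge; one exists because $n\ge5$. If $w(e)=x^ay^b$, then $(a,b,K\setminus\{e\})$ occurs in \eqref{triples}, and its board is a single edge. Its term is one of
\begin{gather*}
\Lambda((2t-1)(t-1))=2,\qquad \Lambda((3t-2)(t-1))=3,\\
\Lambda((3t^2-7t+3)(t-1))=5.
\end{gather*}
As $K\setminus\{e\}$ determines $K$, distinct negative terms are paired with distinct positive terms. So the sum is non-negative.
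\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $3\le r<n$ and $(n,r)\ne(4,3)$, we have $n\ge5$. Let $2\le d<n$. A permutation moving $d+1$ points has a cycle of length at least $3$ or two cycles of length $2$. So Lemma \ref{shrink} gives $I(n,d+1,r)\le I(n,d,r)$.
\end{proof}

\begin{exm}\label{small}
Let $(n,r)=(4,3)$. For $\pi$ of type $2^1$, $3^1$, $2^2$, $4^1$, the number of permutations that agree nowhere with $I_4$ or $\pi$ is $4,3,4,2$, respectively. Adding $4!-2D_4=6$ gives $\omega(\pi)=10,9,10,8$. Thus this pair has to be excluded from Theorem \ref{th2}, but $N(4,3)=I(4,2,3)$ still holds.
\end{exm}

\begin{proof}[Proof of Theorem \ref{th1}]
By Theorem \ref{th2} and Example \ref{small}, $N(n,r)=I(n,2,r)=\omega(2^1)$. Since $\varphi^2-p_2=q(2t-1+x+y+xy)$, Lemma \ref{diff} gives
\begin{align*}
\omega(I_n)-\omega(2^1)&=\big\langle(2t-1+xy)\varphi^{n-2}\big\rangle\\
&=\binom{n-2}{r-1}(2D_r+D_{r-1})+\binom{n-2}{r}D_r.
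\end{align*}
The stated formula follows from $\omega(I_n)=\sum_{j\le r}\binom njD_j$ and $\binom nr=\binom{n-2}{r}+2\binom{n-2}{r-1}+\binom{n-2}{r-2}$.

By \eqref{H1} and $t(t-3)=(t-1)^2-(t-1)-2$, we also have
\[
\omega(2^1)-\omega(3^1)=\binom{n-3}{r-2}(D_r-D_{r-1}-2D_{r-2}).
\]
The last factor equals $(r-2)D_{r-1}+(r-3)D_{r-2}$, so the difference is positive for $3\le r<n$. Together with Theorem \ref{th2}, this proves the second assertion.
\end{proof}

\begin{rem}
The first radius not covered by \cite[Theorem 1.1]{A} is $r=8$. For $n\ge8$ we get
\begin{align*}
N(n,8)={}&1+\binom n2+2\binom n3+9\binom n4+44\binom n5+265\binom n6\\
&+1854\binom n7+14833\binom{n-2}6-1854\binom{n-2}7.
\end{align*}
At $n=9$ and $n=43$ this equals $197864$ and $86415964698$, in agreement with \cite[Table 2]{A}.
\end{rem}

\section{Exact values of $N(n,d,r)$ when $r-d/2$ is large}

In this section we compare permutations that move the same number of points, and we prove Theorem \ref{th3}. Implied constants are absolute unless stated otherwise. We begin with an estimate of a standard kind (compare \cite{G}).

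\begin{lem}\label{asym}
Let $\rho$ be a monic polynomial of degree $j\ge1$ whose roots lie in $[0,4]$ and have sum $z$. Then
\[
\Lambda(\rho)=j!\,\mathrm e^{-z/j}\big(1+O(1/j)\big).
\]
This applies to $\rho_Z$ whenever $Z$ is a board of order $j$ with $z$ edges and maximum degree at most $2$.
\end{lem}
\begin{proof}
Let $E_i$ be the expected product of $i$ roots drawn at random without replacement, with $E_i=0$ for $i>j$. Then $\Lambda(\rho)/j!=\sum_i(-1)^iE_i/i!$. When the roots are drawn with replacement, the expected product is $(z/j)^i$, and a repetition has probability at most $\binom i2/j$. So $|E_i-(z/j)^i|\le4^i\binom i2/j$ for all $i$. Summing gives the estimate, since $\mathrm e^{-z/j}\ge \mathrm e^{-4}$.

For the last statement, a double edge contributes the factor $t-2$. If $Z$ is simple, then $\rho_Z(t^2)$ is its matching polynomial. By the Heilmann--Lieb theorem \cite{HL}, the matching polynomial of a graph of maximum degree at most $2$ has all its roots in $[-2,2]$.
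\end{proof}

Let $4\le d\le n$ and put
\[
f=n-d,\qquad m=d-4,\qquad g=r-d/2\ge0.
\]
We use two operations $\pi\mapsto\pi'$ on permutations moving $d$ points:
\begin{itemize}
\item[(A)] replace a cycle of length $\ell\ge4$ by cycles of lengths $2$ and $\ell-2$;
\item[(B)] if no cycle is longer than $3$, replace two cycles of length $3$ by three cycles of length $2$.
\end{itemize}
Operation (A) was used for $d=2r$ in \cite[Lemma 9]{WK}. By \eqref{product}, we have $p_2p_{\ell-2}-p_\ell=q^2p_{\ell-4}$ and $p_2^3-p_3^2=3q^2p_2-2q^3$. Hence
\begin{equation}\label{F}
P_{\pi'}-P_\pi=\gamma\, q\,\varphi^fF,\qquad F=qQ-\tfrac23q^2R,
\end{equation}
where $\gamma\in\{1,2,3\}$ and $Q$ is a product of polynomials $p_j$ whose indices are positive and have sum $m$. At most one of these indices is $1$, and a factor $p_0=2$ is absorbed in $\gamma$. For (A) we have $R=0$. For (B) we have $Q=p_2R$, where $R$ is a product of factors $p_2$ and $p_3$. Let $\Gamma_Q$ and, for (B), $\Gamma_R$ be the corresponding disjoint unions of boards $\Gamma_j$. Their orders are $m$ and $m-2$.

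For $i\ge0$ put $h_i=f-k+i=r-d+1+i$. If $0\le h_i\le f$, put
\[
T_i=[x^iy^i]\,\Lambda\big((t-1)^{h_i}F\big),
\]
so that $\langle\varphi^fF\rangle=\sum_i\binom f{h_i}T_i$. Call such an index $i$ \emph{admissible} if also $2i\le m+1$. As $F$ has total degree at most $m+2$, the only other index that can contribute is $i=d/2-1$, for even $d$. For this index $h_i=g$.

Let $c(\pi)$ be the number of $\pi$-invariant subsets of $M(\pi)$ of size $d/2$. The part of $p_\ell$ of degree $\ell$ in $x,y$ is $x^\ell+y^\ell$. So, for even $d$, the coefficient of $(xy)^{d/2-1}$ in $\gamma F$ is $c(\pi')-c(\pi)$. Lemma \ref{diff} now gives
\begin{equation}\label{split}
\omega(\pi')-\omega(\pi)=W\big(c(\pi')-c(\pi)\big)+\gamma\sum_{i\text{ admissible}}\binom f{h_i}T_i,
\end{equation}
where $W=\binom fgD_g$ for even $d$ and $W=0$ for odd $d$.

\begin{lem}\label{terms}
Let $g$ be larger than a suitable absolute constant, and let $i$ be admissible. Put $\nu_i=m+h_i=r-3+i$ and $\mu_i=m/\nu_i\in[0,1]$.
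\begin{itemize}
\item[(i)] If $i\ge2$ and $\mu_i\le(i-1)/20$, then $T_i\ge0$.
\item[(ii)] If $i\le20$, then $T_i=\nu_i!\,\mathrm e^{-1-\mu_i}\big(\theta_i^2+O(1/\nu_i)\big)$, where $\theta_0=1$ and
\[
\theta_i=\frac{\mu_i^{i-1}}{(i-1)!}\Big(1-\frac{\mu_i}i\Big)\qquad(i\ge1).
\]
\end{itemize}
\end{lem}
\begin{proof}
We drop the subscript $i$ from $h$, $\nu$ and $\mu$. For $G\in\{Q,R\}$, let $A_G(a,b)=[x^ay^b]\Lambda((t-1)^hG)$. This is symmetric in $a$ and $b$, and is zero if an argument is negative. By \eqref{F}, $T_i=U-\frac23V$, where
\begin{align*}
U&=A_Q(i-1,i-1)-2A_Q(i,i-1)+A_Q(i,i),\\
V&=A_R(i-2,i-2)-4A_R(i-1,i-2)+2A_R(i,i-2)\\
&\quad+4A_R(i-1,i-1)-4A_R(i,i-1)+A_R(i,i).
\end{align*}
For $G\ne0$, \eqref{weighted} gives
\[
A_G(a,b)=\sum_K\lambda(K),\qquad \lambda(K):=\Lambda\big((t-1)^h\rho_{\Gamma_G-K}\big),
\]
where $K$ runs over the matchings of $\Gamma_G$ with $a$ red and $b$ blue edges. By the \emph{board of $K$} we mean $\Gamma_G-K$ together with $h$ further disjoint edges. For $a,b\le i$, its order is at least $\nu-2-2i=r-5-i\ge g-\frac72$. So Lemma \ref{asym} evaluates $\lambda(K)$ with relative error $O(1/g)$, and in particular $\lambda(K)>0$.

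(i) We first show that
\begin{equation}\label{down}
a\,A_G(a,b)\le2\mu\,A_G(a-1,b)\qquad(1\le a\le i,\ 0\le b\le i).
\end{equation}
Let $K'$ be obtained from $K$ by removing a red edge, and let $j\le\nu$ be the order of the board of $K'$. The board of $K$ has order $j-1$ and at most three fewer edges, so $\lambda(K)\le2\lambda(K')/j$ by Lemma \ref{asym}. Each $K$ gives $a$ matchings $K'$. Each $K'$ arises from at most $j-h\le\mu j$ matchings $K$, because the red edges of $\Gamma_G-K'$ are disjoint. This proves \eqref{down}.

Next we show that
\begin{equation}\label{up}
A_R(i-2,i-2)\le\tfrac{11}{10}A_Q(i-1,i-1).
\end{equation}
Only operation (B) needs an argument. By Lemma \ref{cycle}, the non-perfect matchings of $\Gamma_2$ and $\Gamma_3$ are enumerated by
\[
p_2^*=t^2+2t(u+v),\qquad p_3^*=t^3+3t^2(u+v)+3t(u^2+uv+v^2),
\]
with $u$ marking red edges and $v$ marking blue edges. Also $p_2=t^2+2t(u+v)+u^2+v^2$. For $\ell\in\{2,3\}$ we have $uv\,p_\ell^*\le p_2p_\ell^*$ coefficientwise in $u,v,t$. Indeed, $uvt^\ell$ is covered by $2t(u+v)\cdot\ell t^{\ell-1}(u+v)$, and $uvE\le(u^2+v^2)E$ for $E=u+v$ and for $E=u^2+uv+v^2$. So there is an injection sending each non-perfect matching of $\Gamma_\ell$ to a pair formed by a non-perfect matching of $\Gamma_\ell$ and a matching of $\Gamma_2$, with one more edge of each color in total.

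Order the components of $\Gamma_R$. A matching $K$ counted by $A_R(i-2,i-2)$ is not perfect, as $2i-4<m-2$. Apply the injection in the first component on which $K$ is not perfect, using the extra component $\Gamma_2$ of $\Gamma_Q$. The first non-perfect component of $\Gamma_R$ stays the same, so this is an injection into the matchings counted by $A_Q(i-1,i-1)$. The boards of $K$ and of its image have the same order, and their numbers of edges differ by at most $10$. Lemma \ref{asym} now gives \eqref{up}.

Put $\eta=\mu/(i-1)\le1/20$. By \eqref{down} and symmetry,
\[
U\ge(1-4\eta)A_Q(i-1,i-1),\qquad V\le(1+24\eta^2+16\eta^4)A_R(i-2,i-2).
\]
Since $0.8>\frac23\cdot1.07\cdot1.1$, \eqref{up} implies that $T_i\ge0$.

(ii) Let $0\le a,b\le i\le20$. The board $\Gamma_Q$ has $m$ edges of each color, and each edge meets at most two others. So it has $m^{a+b}/(a!\,b!)+O(\nu^{a+b-1})$ matchings with $a$ red and $b$ blue edges. The board of each of them has order $\nu-a-b$ and $2m+h-O(1)=(1+\mu)\nu-O(1)$ edges. By Lemma \ref{asym},
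\[
A_Q(a,b)=\nu!\,\mathrm e^{-1-\mu}\Big(\frac{\mu^{a+b}}{a!\,b!}+O(1/\nu)\Big).
\]
In the same way $A_R(a,b)=O((\nu-2)!)$. Substituting in $U$ and $V$ completes the proof.
\end{proof}

The main term in Lemma \ref{terms}(ii) vanishes when $i=1$ and $\mu_1=1$. For this reason we need a finer estimate when $r=n-2$ and $d$ is close to $n$.

\begin{lem}\label{corner}
Let $f\ge0$ be fixed, and let $d=n-f$ and $r=n-2$. For both operations, as $n\to\infty$,
\[
\omega(\pi')-\omega(\pi)=\gamma\,\mathrm e^{-2}(n-5)!\,\big(f-1+O(1/n)\big),
\]
where the implied constant depends only on $f$.
\end{lem}
\begin{proof}
Here $k=1$. For (B), \eqref{gf} shows that the coefficients of $\Lambda(\varphi^fR)$ are non-negative and have sum $(n-6)!$. So $\langle q^2\varphi^fR\rangle=O((n-6)!)$. It remains to estimate $\langle qP\rangle$, where $P=\varphi^fQ$.

For a polynomial $G(s,q)$, let subscripts denote partial derivatives and put $\overline G(t)=G(t-2,1)$. The chain rule gives
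\[
[xy]\,G=\overline{G_{ss}}-2\overline{G_{sq}}+\overline{G_{qq}}+\overline{G_q}.
\]
Every polynomial $\psi(t)$ satisfies $\Lambda(\psi')=\Lambda(\psi)-\psi(0)$. Hence $\langle G\rangle$ differs from $\Lambda(\overline G-\overline{G_q}+\overline{G_{qq}})$ by a fixed linear combination of the values of $G$, $G_s$ and $G_q$ at $(-2,1)$. Take $G=qP$. For complex $|s|\le3$ and $|q|\le2$ we have $|\varphi|\le5$ and, by the recurrence, $|p_\ell|\le4^\ell$ for $\ell\ge1$. By Cauchy's estimates those three values are $O(5^n)$. Therefore
\begin{equation}\label{parts}
\langle qP\rangle=\Lambda(\overline{P_q})+\Lambda(\overline{P_{qq}})+O(5^n).
\end{equation}

The identity $\sum_{\ell\ge1}p_\ell\xi^\ell/\ell=-\log(1-s\xi+q\xi^2)$ gives $(p_\ell)_q/\ell=-(p_{\ell-1})_s/(\ell-1)$ for $\ell\ge2$. So $\overline{(p_\ell)_q}$ is $-\ell$ times a monic polynomial of degree $\ell-2$ for $\ell\ge2$, and $\overline{(p_\ell)_{qq}}$ is $\ell(\ell-3)$ times a monic polynomial of degree $\ell-4$ for $\ell\ge4$. For smaller $\ell$ they vanish. The roots of $\overline{p_j}=\rho_{\Gamma_j}$ lie in $[0,4]$ and have mean $2$, and differentiation preserves both properties. Also $\overline\varphi=t-1$ and $\varphi_q=1$.

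Thus the product rule writes $\overline{P_q}$ and $\overline{P_{qq}}$ as combinations of monic polynomials whose roots lie in $[0,4]$ and have mean $2+O(1/n)$. In $\overline{P_q}$ there is one term of degree $n-5$, with coefficient $f$. The other terms have degree $n-6$ and negative coefficients with sum $-n+O(1)$. In $\overline{P_{qq}}$ the terms have degrees $n-6$, $n-7$ and $n-8$, and the absolute values of their coefficients have sums $O(1)$, $O(n)$ and $O(n^2)$, respectively. By Lemma \ref{asym},
\[
\Lambda(\overline{P_q})=\mathrm e^{-2}(n-5)!\,\big(f-1+O(1/n)\big),\qquad \Lambda(\overline{P_{qq}})=O((n-6)!).
\]
The result follows from \eqref{parts}.
\end{proof}

\begin{lem}\label{step}
There is an absolute constant $C$ such that, if $g\ge C$ and $(d,r)\notin\{(n-1,n-2),(n,n-2)\}$, then both operations satisfy
\[
\omega(\pi')-\omega(\pi)\ge W\big(c(\pi')-c(\pi)\big).
\]
\end{lem}
\begin{proof}
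Let $g$ be large and let $i$ be admissible. If $i\ge2$ and Lemma \ref{terms}(i) does not apply, then $i\le20$ and $\mu_i>1/20$, so $\theta_i$ is bounded away from zero. It is also bounded away from zero for $i=0$, and for $i=1$ when $\mu_1\le1/2$. In all these cases $T_i>0$ by Lemma \ref{terms}(ii).

By \eqref{split}, we may therefore assume that $1$ is admissible and $\mu_1>1/2$. In particular, $k\ge1$. Write $\nu=\nu_1$. The only $T_i$ that can be negative is $T_1$, and $T_1\ge-C_1(\nu-1)!$ for an absolute constant $C_1\ge1$.

Suppose that $k\ge2$. Then $h_2\le f$, and $m>\nu/2$ is large, so $2$ is admissible. Also $\mu_2\ge1/3$, so $T_2\ge\varepsilon(\nu+1)!$ for an absolute constant $\varepsilon>0$. Since
\[
\binom f{h_2}\Big/\binom f{h_1}=\frac{k-1}{h_1+1}\ge\frac1{\nu+1},
\]
the terms $i=1,2$ of the sum in \eqref{split} add up to at least $\binom f{h_1}(\varepsilon\,\nu!-C_1(\nu-1)!)$, which is positive.

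Suppose that $k=1$ and $f\ge10C_1$. Then $0$ is admissible, and $T_0\ge(\nu-1)!/10$ because $\mathrm e^{-2}>1/10$. The sum in \eqref{split} is $fT_0+T_1\ge0$.

Finally, suppose that $k=1$ and $f<10C_1$. Then $r=n-2$, so $f\ge2$ by hypothesis. If $C$ is large enough, then $W=0$ because $g>f$, and $\omega(\pi')>\omega(\pi)$ by Lemma \ref{corner} because $n>g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Take $C\ge3$ as in Lemma \ref{step}. By Theorem \ref{th2}, $N(n,d,r)=I(n,d,r)$. There is only one cycle type for $d=3$, so let $d\ge4$ and $|M(\pi)|=d$.

Apply (A) until no cycle is longer than $3$. This preserves the number of nontrivial cycles of odd length. Then apply (B) until at most one cycle of length $3$ is left, except that for $d\equiv2\pmod4$ we stop as soon as at most two are left. The resulting permutation $\pi^*$ has one of the types in the theorem. As $W$ depends only on $n$, $d$ and $r$, Lemma \ref{step} gives
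\[
\omega(\pi^*)-\omega(\pi)\ge W\big(c(\pi^*)-c(\pi)\big).
\]
So it suffices to show that $c(\pi^*)\ge c(\pi)$ when $d=2a$ is even. This is the extremal problem solved in \cite[Theorem 1]{WK}; we include a short argument.

Let $\pi$ have $b$ nontrivial cycles. The sets of cycles of total length $a$ form an antichain, so $c(\pi)\le\binom b{\lfloor b/2\rfloor}$ by Sperner's theorem. If $a$ is even, then $b\le a$ and $c(\pi^*)=\binom a{a/2}$, as required. Let $a$ be odd. If all nontrivial cycles of $\pi$ have even length, then $c(\pi)=0$. Otherwise at least two of them have odd length, and $\pi^*$ has type $2^{a-3}3^2$. Then either $\pi$ has this type as well, or $b\le a-2$ and
\[
c(\pi)\le\binom{a-2}{(a-3)/2}\le2\binom{a-3}{(a-3)/2}=c(\pi^*).\qedhere
\]
\end{proof}

\begin{rem}\label{sharp}
We close with three comments on the form of Theorem \ref{th3}.
\begin{itemize}
\item[(i)] For $r=5$ and $n\ge6$, Lemma \ref{diff} gives
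\[
\omega(2^13^1)-\omega(5^1)=\langle qp_1\varphi^{n-5}\rangle=(n-5)-\binom{n-5}2.
\]
This is negative for $n\ge9$, so $C$ must exceed $5/2$.
\item[(ii)] If $(d,r)=(n,n-2)$ and $n$ is large, then {\rm(A)} strictly decreases $\omega$ by Lemma \ref{corner}. Each type in Theorem \ref{th3} arises by splitting a cycle of length $4$, so none of them is extremal. We do not decide the case $(d,r)=(n-1,n-2)$.
\item[(iii)] Both types are needed when $d\equiv2\pmod4$ and $d\ge6$. Apply \eqref{split} to the operation $2^{d/2-3}3^2\mapsto2^{d/2}$. If $r=n-1$ and $g$ is large, the right side is $3T_0>0$. If $d$ and $r\ge d/2+2$ are fixed and $n\to\infty$, the negative term $W(c(\pi')-c(\pi))$ has order $n^g$, while the other terms have lower order.
\end{itemize}
\end{rem}

\end{document}
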